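\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\U}{\mathcal{U}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Stochastic Quasi-Newton Methods with Memory-Independent Eigenvalue Bounds for Decentralized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Liu, So and Ling proved that damped limited-memory DFP and BFGS turn the noisy gradient approximations of a decentralized method into Hessian inverse approximations with bounded positive eigenvalues. Their bounds deteriorate with the memory size $M$, linearly for regularized DFP and exponentially for BFGS. We remove the dependence on $M$. We propose doubly shifted DFP and BFGS, two closed-form rank-two updates that use the same local information, satisfy the damped secant equation exactly, and keep all eigenvalues in a prescribed interval for arbitrary noise and every $M\le\infty$. For an $L$-smooth, $\mu$-strongly convex cost, the interval can be arbitrarily close to $[1/L,1/\mu]$, which is optimal among secant methods. With a fixed initial scaling and $M\le d$, both updates cost $O(Md)$ per iteration in dimension $d$. We further prove that noise does not accumulate in the moving window: the long-run mean squared curvature error is at most a constant times $d\log(4L/\mu)/M$ plus a constant times the mean squared relative noise, and the first term is optimal up to the logarithm. Finally, we show that the growth in $M$ of the original methods occurs in actual decentralized runs, so a change of update is necessary.
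\end{abstract}

\begin{IEEEkeywords}
decentralized optimization, stochastic quasi-Newton methods, limited-memory DFP, limited-memory BFGS, eigenvalue bounds
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
Decentralized learning allows a group of machines to fit a common model while each keeps its own data. We consider $n$ nodes on a connected undirected graph that seek
\begin{equation}\label{eq:problem}
x^*=\arg\min_{x\in\R^d}F(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)\triangleq\frac1{m_i}\sum_{l=1}^{m_i}f_{i,l}(x).
\end{equation}
The sample costs $f_{i,l}$ are convex, $L$-smooth and known only to node $i$, and $F$ is $\mu$-strongly convex. The mixing matrix $W=[w_{ij}]$ is symmetric and doubly stochastic, with $w_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are adjacent.

Zhang, Liu, So and Ling \cite{partI,partII} solve \eqref{eq:problem} by combining variance reduction, gradient tracking and local Hessian inverse approximations $H_i^k$. Starting from $g_i^0=v_i^0=\nabla f_i(x_i^0)$, node $i$ computes
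\begin{equation}\label{eq:frame}
\begin{aligned}
x_i^{k+1}&=\sum_jw_{ij}x_j^k-\alpha H_i^kg_i^k,\\
v_i^{k+1}&=\frac1{b_i}\sum_{l\in S_i^{k+1}}\big(\nabla f_{i,l}(x_i^{k+1})-\nabla f_{i,l}(\tilde x_i^{k+1})\big)+\nabla f_i(\tilde x_i^{k+1}),\\
g_i^{k+1}&=\sum_jw_{ij}g_j^k+v_i^{k+1}-v_i^k.
\end{aligned}
\end{equation}
Here $S_i^{k+1}$ is a uniformly random batch of size $b_i$, and the snapshot $\tilde x_i^k$ is reset to $x_i^k$ every $T$ iterations. Linear convergence is proved in \cite{partI} under the following condition.
\begin{assumption}\label{asm}
For some $0<M_1\le M_2<\infty$, the bounds $M_1I\preceq H_i^k\preceq M_2I$ hold at every node $i$ and every time $k$.
\end{assumption}
The iteration bound in \cite{partI} grows with $(M_2/M_1)^2$, so these constants matter. Theorems 1 and 2 of \cite{partII} verify Assumption \ref{asm} for two methods built from the last $M$ pairs of variations $s_i^k=x_i^{k+1}-x_i^k$ and $y_i^k=g_i^{k+1}-g_i^k$. As Table \ref{tab} shows, both guarantees get worse as $M$ grows, and Remark 2 of \cite{partII} conjectures that noise accumulates in the memory. This paper shows that the dependence on $M$ can be avoided altogether.

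\begin{table}[ht]
\centering
\caption{Dependence on the memory size $M$. The constant $\omega>4$ and the regularization $\rho_0\ge0$ are specified in Section \ref{sec:compare}. The last row assumes a fixed initial scaling for the cost only.}\label{tab}
\begin{tabular}{l|c|c|c}
\hline
Method & $M_1$ & $M_2$ & Cost per iteration\\\hline
DFP \cite[Theorem 1]{partII} & $\rho_0+\Theta((1+\omega)^{-2M})$ & $\Theta(M)$ & $O(Md^2)$\\
BFGS \cite[Theorem 2]{partII} & $\Theta(1/M)$ & $\Theta((1+\omega)^{2M})$ & $O(Md)$\\
Doubly shifted DFP and BFGS & any value in $(0,1/L)$ & any value above $1/\mu$ & $O(Md+M^2)$\\\hline
\end{tabular}
\end{table}

We review how eigenvalues have been controlled, beginning with the centralized deterministic setting. Powell's damping \cite{powell} preserves positive definiteness. The shifted methods of Vl\v{c}ek and Luk\v{s}an \cite{vlcek}, which are the closest to our construction, write $H$ as a multiple of the identity plus a positive semidefinite matrix that obeys a shifted secant equation. This controls one end of the spectrum. The recent safeguard of Li \cite{li} filters the pairs and gives a dimension-free bound, which is still at least exponential in the memory. Both ends can be controlled by computing the eigenvalues \cite{erway} and clipping them, or by online learning of a dense matrix with a Lanczos subroutine \cite{jiang}. Neither approach preserves the secant equation.

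In the centralized stochastic setting, \cite{res} adds a multiple of the identity after every update, while \cite{moritz,wang} obtain bounds that depend on the memory. The method of \cite{lotfi} monitors estimates of the extreme eigenvalues and erases all but the newest pair when they leave a given range. In the decentralized setting, \cite{eisen} uses a regularized BFGS update. After \cite{partII}, the works \cite{wwz,wuwang} proposed memoryless updates that test the spectrum and switch to another pair if the test fails. We are not aware of an earlier closed-form secant update that preserves a prescribed spectral interval through arbitrarily many pairs.

We construct such updates in Section \ref{sec:method} and prove that their eigenvalue bounds are optimal (Theorem \ref{thm:main}). The idea is to apply DFP or BFGS to a Cayley-type transform of $H$. The associated change of variables is classical, as the loop transformation of control theory, and a version of it underlies smooth strongly convex interpolation \cite{thg}. Our contribution is its use as a quasi-Newton update and the analysis of that update. Bounded eigenvalues alone do not show that any curvature is retained, so Section \ref{sec:accuracy} bounds the error of the moving-window matrices under arbitrary noise (Theorem \ref{thm:acc}). This bound improves with $M$. Section \ref{sec:compare} shows that no analysis of the methods in \cite{partII} can give memory-independent bounds.

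\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $I$ for the $d\times d$ identity, and $\preceq,\prec$ for the semidefinite and definite orders on symmetric matrices. The largest eigenvalue is $\lambda_{\max}(\cdot)$, and logarithms are natural. We set $\kappa=L/\mu$ and $\sigma=\|W-\frac1n1_n1_n^\top\|<1$, where $1_n$ is the vector of ones. For $X\succ0$ and $u^\top z>0$, let
\begin{equation}\label{eq:U}
\U(X;u,z)=X-\frac{Xuu^\top X}{u^\top Xu}+\frac{zz^\top}{u^\top z}.
\end{equation}
Classical DFP is $H\mapsto\U(H;y,s)$ and classical BFGS is $H^{-1}\mapsto\U(H^{-1};s,y)$. It is standard \cite[Chapter 6]{nw} that $X_+=\U(X;u,z)$ satisfies $X_+\succ0$, $X_+u=z$, and
\begin{equation}\label{eq:facts}
X_+^{-1}=V^\top X^{-1}V+\frac{uu^\top}{u^\top z}\quad\text{with }V=I-\frac{zu^\top}{u^\top z},\qquad
\det X_+=\frac{u^\top z}{u^\top Xu}\det X.
\end{equation}

\section{Doubly Shifted Limited-memory DFP and BFGS for Hessian Inverse Approximation}\label{sec:method}
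The construction uses only the pairs of one node and needs no additional samples or messages. We therefore drop the node index. No assumption is made on how the pairs $(s^k,y^k)$ are generated.

\subsection{Doubly Shifted Limited-memory DFP and BFGS}
Every exact pair $(x'-x,\nabla F(x')-\nabla F(x))$ belongs to the set
\begin{equation}\label{eq:cone}
\C=\big\{(s,y):(y-\mu s)^\top(Ls-y)\ge0\big\}
=\Big\{(s,y):\big\|y-\tfrac{L+\mu}2s\big\|\le\tfrac{L-\mu}2\|s\|\Big\};
\end{equation}
see \cite[Theorem 2.1.12]{nesterov}. A noisy pair need not, so we damp it by
\begin{equation}\label{eq:damp}
\hat y^k=\theta^ky^k+(1-\theta^k)\frac{L+\mu}2s^k,\qquad
\theta^k=\min\Big\{1,\frac{(L-\mu)\|s^k\|}{\|2y^k-(L+\mu)s^k\|}\Big\},
\end{equation}
with $\theta^k=1$ if the denominator is zero. Given parameters $0<\rho<1/L$ and $0<\delta<\mu$, we then shift both variations:
\begin{equation}\label{eq:shift}
\bar s^k=s^k-\rho\hat y^k,\qquad\bar y^k=\hat y^k-\delta s^k.
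\end{equation}
The shifted pairs update an auxiliary matrix $B\succ0$. The Hessian inverse approximation is recovered from $B$ through
\begin{equation}\label{eq:Phi}
\Phi(B)=(B+\delta I)^{-1}(I+\rho B)
=\rho I+(1-\rho\delta)(B+\delta I)^{-1}
=\frac1\delta I-\frac{1-\rho\delta}{\delta^2}\Big(B^{-1}+\frac1\delta I\Big)^{-1}.
\end{equation}

At time $k$, choose any scaling $h^k\in[1/L,1/\mu]$, possibly depending on the data, and set
\begin{equation}\label{eq:init}
B^{k,(0)}=\frac{1-\delta h^k}{h^k-\rho}I,\qquad\text{so that }\Phi(B^{k,(0)})=h^kI.
\end{equation}
Let $\tilde M=\min\{k,M\}$. For $t=0,\ldots,\tilde M-1$ and $p=k-\tilde M+t$, apply one of
\begin{align}
\text{(DFP)}&\qquad(B^{k,(t+1)})^{-1}=\U\big((B^{k,(t)})^{-1};\bar y^p,\bar s^p\big),\label{eq:dfp}\\
\text{(BFGS)}&\qquad B^{k,(t+1)}=\U\big(B^{k,(t)};\bar s^p,\bar y^p\big).\label{eq:bfgs}
\end{align}
If $s^p=0$, then $\hat y^p=0$ and the matrix is left unchanged. The output is $H^k=\Phi(B^{k,(\tilde M)})$; in particular $H^0=h^0I$. As $\rho,\delta\to0$, we recover classical limited-memory DFP and BFGS on the damped pairs. Algorithm \ref{alg} collects the steps.

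\begin{algorithm}[ht]
\caption{Doubly shifted limited-memory DFP or BFGS at one node for time $k\ge1$}\label{alg}
\begin{algorithmic}[1]
\Require $\mu$; $L$; $\rho$; $\delta$; $M$; $h^k$.
\State Form $s^{k-1}=x^k-x^{k-1}$ and $y^{k-1}=g^k-g^{k-1}$.
\State Compute $(\bar s^{k-1},\bar y^{k-1})$ from \eqref{eq:damp} and \eqref{eq:shift}, and keep the latest $\tilde M=\min\{k,M\}$ shifted pairs.
\State Define $B^{k,(\tilde M)}$ by \eqref{eq:init} and either \eqref{eq:dfp} or \eqref{eq:bfgs}.
\State Return $H^kg^k=\Phi(B^{k,(\tilde M)})g^k$, evaluated as in Proposition \ref{prop:cost}.
\end{algorithmic}
\end{algorithm}

\subsection{Memory-independent Eigenvalue Bounds of $H_i^k$}
The first lemma converts the two eigenvalue constraints on $H$ into positive definiteness of $B$, and converts a secant equation into another secant equation.

\begin{lemma}\label{lem:Phi}
The map $\Phi$ is a bijection from $\{B:B\succ0\}$ onto $\{H:\rho I\prec H\prec\delta^{-1}I\}$. For every $B\succ0$ and all vectors related by \eqref{eq:shift},
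\begin{equation}\label{eq:res}
(I+\rho B)\big(\Phi(B)^{-1}s-\hat y\big)=B\bar s-\bar y.
\end{equation}
In particular, $\Phi(B)\hat y=s$ if and only if $B\bar s=\bar y$.
\end{lemma}
\begin{proof}
Since $\rho\delta<1$, the function $\lambda\mapsto\rho+(1-\rho\delta)/(\lambda+\delta)$ maps $(0,\infty)$ bijectively onto $(\rho,1/\delta)$. The spectral theorem gives the first claim. The left side of \eqref{eq:res} equals $(B+\delta I)s-(I+\rho B)\hat y=B(s-\rho\hat y)-(\hat y-\delta s)$.
\end{proof}

The second lemma shows that the damping never increases the noise and that the shifted pair has positive curvature.

\begin{lemma}\label{lem:damp}
We have $(s,\hat y)\in\C$, and $\|\hat y-y'\|\le\|y-y'\|$ for every $y'$ with $(s,y')\in\C$. Moreover,
\begin{equation}\label{eq:curv}
\bar s^\top\bar y\ge(1-\rho L)(\mu-\delta)\|s\|^2,\qquad\|\bar s\|\le\|s\|.
\end{equation}
\end{lemma}
\begin{proof}
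By \eqref{eq:cone} and \eqref{eq:damp}, $\hat y$ is the Euclidean projection of $y$ onto the ball $\{y':(s,y')\in\C\}$. This proves the first two claims.

For \eqref{eq:curv}, we may assume $\|s\|=1$. Then $\lambda=s^\top\hat y$ lies in $[\mu,L]$ and $\|\hat y\|^2\le(L+\mu)\lambda-L\mu$. Insert this inequality into
\[
\bar s^\top\bar y=(1+\rho\delta)\lambda-\delta-\rho\|\hat y\|^2,\qquad
\|\bar s\|^2=1-2\rho\lambda+\rho^2\|\hat y\|^2.
\]
The resulting bounds are affine in $\lambda$, so it suffices to check $\lambda\in\{\mu,L\}$. At these points the lower bound on $\bar s^\top\bar y$ is $(1-\rho\lambda)(\lambda-\delta)\ge(1-\rho L)(\mu-\delta)$, and the upper bound on $\|\bar s\|^2$ is $(1-\rho\lambda)^2\le1$.
\end{proof}

These two lemmas give our counterpart of Theorems 1 and 2 of \cite{partII}.

\begin{theorem}\label{thm:main}
Consider either version of Algorithm \ref{alg}. For every dimension, every $M\in\{1,2,\ldots,\infty\}$ and every sequence of pairs, the following hold.
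\begin{enumerate}
\item All updates are well defined, and
\[
\rho I\prec H^k\prec\delta^{-1}I\qquad\text{for all }k\ge0.
\]
\item The secant equation $H^{k+1}\hat y^k=s^k$ holds, and $\hat y^k=y^k$ whenever $(s^k,y^k)\in\C$. Each inner step changes $\Phi(B^{k,(t)})$ by a matrix of rank at most two, which is zero if the secant equation of that step already holds.
\end{enumerate}
The range $\rho<1/L$, $\delta<\mu$ is optimal up to its endpoints. Namely, if a rule satisfies Assumption \ref{asm} for all sequences of pairs and gives $H^{k+1}y^k=s^k$ whenever $(s^k,y^k)\in\C$, then $M_1\le1/L$ and $M_2\ge1/\mu$.
\end{theorem}
\begin{proof}
We have $B^{k,(0)}\succ0$ because $\rho<h^k<1/\delta$. By Lemma \ref{lem:damp}, $(\bar s^p)^\top\bar y^p>0$ whenever $s^p\ne0$. Hence both \eqref{eq:dfp} and \eqref{eq:bfgs} preserve positive definiteness, and Lemma \ref{lem:Phi} gives the eigenvalue bounds.

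Both updates give $B^{k,(t+1)}\bar s^p=\bar y^p$, which is the stated secant equation by Lemma \ref{lem:Phi}. A pair in $\C$ has $\theta^k=1$. The identity $X^{-1}-Y^{-1}=X^{-1}(Y-X)Y^{-1}$ shows that inversion preserves the rank of a difference, so the rank claim follows from \eqref{eq:U} and \eqref{eq:Phi}. The change is zero when the secant equation already holds, because $\U(X;u,Xu)=X$.

Finally, for $s\ne0$ the pairs $(s,Ls)$ and $(s,\mu s)$ belong to $\C$. Their secant equations force the eigenvalues $1/L$ and $1/\mu$, respectively.
\end{proof}

To apply the theorem, we recall \cite[Theorem 1]{partI} and the complexity bound stated after it. Let Assumption \ref{asm} hold and put $\zeta=(1-\sigma^2)^2M_1^2/(\kappa M_2)^2$. Then \eqref{eq:frame} converges linearly in expectation if
\[
\alpha=\frac{(1-\sigma^2)^2\mu M_1}{200L^2M_2^2},\qquad
\max_i\frac{m_i-b_i}{(m_i-1)b_i}\le\frac{\zeta}{160},\qquad
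T=\Big\lceil\frac{2\log(280/\zeta)}{\alpha\mu M_1}\Big\rceil,
\]
and it reaches accuracy $\varepsilon$ with $O((\max_im_i+T\max_ib_i)\log(1/\varepsilon))$ sample gradients per node. Substituting $M_1=1/(2L)$ and $M_2=2/\mu$ gives the following.

\begin{corollary}\label{cor}
Use Algorithm \ref{alg} in \eqref{eq:frame} with $\rho=1/(2L)$ and $\delta=\mu/2$. For every $M\le\infty$, the above guarantee holds with
\[
\alpha=\frac{(1-\sigma^2)^2}{1600\kappa^3},\qquad\zeta=\frac{(1-\sigma^2)^2}{16\kappa^4},\qquad
T=O\Big(\frac{\kappa^4}{(1-\sigma^2)^2}\log\frac{2\kappa}{1-\sigma^2}\Big).
\]
\end{corollary}
In comparison, the BFGS constants of \cite{partII} lead to a period $T$ of order at least $(1+\omega)^{4M}$.

\subsection{Storage and Computation Costs}
No eigenvalue computation is needed. We use the compact representation of \cite{bns} together with the Woodbury formula, a known way to solve shifted quasi-Newton systems; see, e.g., \cite{kanzow}.

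\begin{proposition}\label{prop:cost}
For $M<\infty$, Algorithm \ref{alg} needs $O(Md+M^2)$ storage. It takes $O(Md+M^2)$ arithmetic operations if $h^k=h^{k-1}$, and $O(Md+M^3)$ otherwise. For $M=\infty$ and constant $h^k$, the storage and the cost per iteration are $O(d^2)$.
\end{proposition}
\begin{proof}
By \eqref{eq:Phi}, it suffices to apply $(X+cI)^{-1}$ to a vector, where $(X,c)=(B,\delta)$ for BFGS and $(X,c)=(B^{-1},1/\delta)$ for DFP. In both cases $X$ arises from a matrix $\gamma I\succ0$ by at most $M$ updates $\U(\cdot\,;u_j,z_j)$ with $u_j^\top z_j>0$. Let $U$ and $Z$ have these vectors as columns in chronological order. Let $D$ and $\Lambda$ be the diagonal and strictly lower triangular parts of $U^\top Z$. By \cite[Theorem 2.3]{bns},
\[
X=\gamma I-PG^{-1}P^\top,\qquad P=[\gamma U,\ Z],\qquad
G=\begin{bmatrix}\gamma U^\top U&\Lambda\\ \Lambda^\top&-D\end{bmatrix},
\]
where $G$ is nonsingular. Since $X+cI\succ0$, the Woodbury formula shows that $\Gamma=(\gamma+c)G-P^\top P$ is nonsingular and that
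\[
(X+cI)^{-1}=(\gamma+c)^{-1}\big(I+P\Gamma^{-1}P^\top\big).
\]
Given $\Gamma^{-1}$, a product costs $O(Md+M^2)$. Keeping the inner products of the stored vectors up to date costs $O(Md)$, and inverting $\Gamma$ afresh costs $O(M^3)$.

Suppose that $\gamma$ is unchanged. Appending the newest pair then inserts two rows and columns into $\Gamma$, and dropping the oldest pair deletes two. All other entries stay the same. Each matrix involved is the matrix $\Gamma$ of some window and is therefore nonsingular. Block inversion with a $2\times2$ pivot thus updates $\Gamma^{-1}$ in $O(M^2)$ operations.

For $M=\infty$, store $X$ and $(X+cI)^{-1}$. Update the latter by two Sherman--Morrison steps, taking the positive term of \eqref{eq:U} first.
\end{proof}

\begin{remark}
If $M\le d$ and the scaling changes at most once every $M$ iterations, the amortized cost is $O(Md)$. We thus obtain a regularized BFGS method at the cost of the two-loop recursion, which was the purpose of the question raised in \cite[Remark 1]{partII}. Also, Theorem \ref{thm:main} treats $\mu$ and $L$ only as parameters. If they are inaccurate estimates, its bounds remain valid, although some exact pairs may then be damped.
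\end{remark}

\section{Accuracy of the Hessian Inverse Approximation under Noise}\label{sec:accuracy}
We now show that a longer window improves the guarantee on the curvature and does not amplify the noise. Throughout this section we use \eqref{eq:bfgs} with $\rho=1/(2L)$ and $\delta=\mu/2$. Fix any symmetric $A$ with $\mu I\preceq A\preceq LI$, for example $\nabla^2F(x^*)$ when it exists. Define the curvature error and the relative noise by
\begin{equation}\label{eq:err}
E_k=\frac{\|((H^k)^{-1}-A)s^k\|}{L\|s^k\|},\qquad\eta_k=\frac{\|y^k-As^k\|}{\mu\|s^k\|}.
\end{equation}
The matrix $H^k$ is built before the pair $(s^k,y^k)$ is seen, so $E_k$ is a prediction error. The quantity $\eta_k$ includes sampling noise, disagreement among the nodes and variation of the Hessian.

\subsection{One-step Estimates}
Let $B_*=\Phi^{-1}(A^{-1})=(A-\delta I)(I-\rho A)^{-1}$. Its eigenvalues lie in $[\mu/2,2L]$. The same is true of $B^{k,(0)}$, which corresponds to $A=I/h^k$. We represent an auxiliary matrix $B$ by its normalized form $X=B_*^{-1/2}BB_*^{-1/2}$. Every normalized initial matrix then lies between $(4\kappa)^{-1}I$ and $4\kappa I$, and \eqref{eq:bfgs} becomes
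\[
X\mapsto\U_p(X)\triangleq\U(X;u^p,z^p),\qquad u^p=B_*^{1/2}\bar s^p,\quad z^p=B_*^{-1/2}\bar y^p.
\]
Put $\xi^p=\hat y^p-As^p$. Since $(s^p,As^p)\in\C$, Lemmas \ref{lem:Phi} and \ref{lem:damp} give, with the time index omitted,
\begin{equation}\label{eq:basic}
\|\xi\|\le\mu\eta\|s\|,\qquad\bar y-B_*\bar s=(I+\rho B_*)\xi,\qquad
u^\top z\ge\frac\mu4\|s\|^2,\qquad\|u\|^2\le2L\|s\|^2.
\end{equation}
Note also that $\|I+\rho B_*\|\le2$. We use the potential of Byrd and Nocedal \cite{bn} and a truncated residual,
\[
\Psi(X)=\operatorname{tr}X-\log\det X-d\ge0,\qquad
r_p(X)=\min\Big\{1,\frac{\|(X-I)u^p\|}{\|u^p\|}\Big\}.
\]
If $s^p=0$, then $\U_p$ is the identity map, and we set $E_p$, $\eta_p$, $r_p$ and the quantity $\ell_p$ below to zero. The next lemma is a noisy form of the trace and determinant calculation in \cite{bn}.

\begin{lemma}\label{lem:pot}
For every $X\succ0$, we have $\Psi(\U_p(X))\le\Psi(X)-\frac14r_p(X)^2+32\eta_p^2$.
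\end{lemma}
\begin{proof}
Assume $s\ne0$. For a vector $a$ with $u^\top a>0$, let
\[
\mathcal D(a)=\frac{\|a\|^2}{u^\top a}-1-\log\frac{u^\top a}{\|u\|^2}.
\]
Taking the trace in \eqref{eq:U} and the determinant from \eqref{eq:facts} yields $\Psi(\U_p(X))-\Psi(X)=\mathcal D(z)-\mathcal D(Xu)$. The inequality $-\log\lambda\le1/\lambda-1$ and \eqref{eq:basic} give
\[
\mathcal D(z)\le\frac{\|z-u\|^2}{u^\top z}=\frac{\|B_*^{-1/2}(I+\rho B_*)\xi\|^2}{u^\top z}
\le\frac{(8/\mu)\mu^2\eta^2\|s\|^2}{\mu\|s\|^2/4}=32\eta^2.
\]
Next let $\varrho=\|(X-I)u\|/\|u\|$ and $\lambda=u^\top Xu/\|u\|^2>0$, so that $|\lambda-1|\le\varrho$. We have $\lambda-1-\log\lambda=\int_1^\lambda\frac{t-1}t\,dt\ge(\lambda-1)^2/(2\max\{1,\lambda\})$. Therefore
\[
\mathcal D(Xu)=\frac{\varrho^2-(\lambda-1)^2}{\lambda}+\lambda-1-\log\lambda
\ge\frac{\varrho^2}{2\max\{1,\lambda\}}\ge\frac{\varrho^2}{2(1+\varrho)}\ge\frac14\min\{1,\varrho\}^2.\qedhere
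\]
\end{proof}

Lemma \ref{lem:pot} cannot be summed along the matrices $H^k$, because each of them comes from a different window. We will instead enclose them between two sequences along which summation is possible. The next lemma bounds the error in terms of such an enclosure, and it relies on Theorem \ref{thm:main}.

\begin{lemma}\label{lem:sandwich}
Let $X$ be the normalized form of $B=\Phi^{-1}(H^k)$, and suppose that $0\prec X^-\preceq X\preceq X^+$. Then
\[
E_k^2\le12\ell_k+12r_k(X^-)^2+27\eta_k^2,\qquad\text{where }\ell_k=\log\frac{(u^k)^\top X^+u^k}{(u^k)^\top X^-u^k}\ge0.
\]
\end{lemma}
\begin{proof}
Omit $k$, assume $s\ne0$, and write $r=r_k(X^-)$. It suffices to prove $E\le2\sqrt\ell+2r+3\eta$. By Theorem \ref{thm:main}, both $H^{-1}$ and $A$ lie between $0$ and $2LI$, so $E\le2$. We may thus assume $\ell<1$ and $r<1$.

Let $B^-=B_*^{1/2}X^-B_*^{1/2}$ and $\Delta=B-B^-$, so that $0\preceq\Delta\preceq B$. From \eqref{eq:res} and \eqref{eq:basic},
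\begin{equation}\label{eq:split}
(H^{-1}-A)s=(I+\rho B)^{-1}\big[\Delta\bar s+(B^--B_*)\bar s-(I+\rho B_*)\xi\big]+\xi.
\end{equation}
Since $\|(I+\rho B)^{-1}\|\le1$, the two terms containing $\xi$ contribute at most $3\|\xi\|\le3L\eta\|s\|$. The middle term contributes at most
\[
\|B_*^{1/2}(X^--I)u\|\le\sqrt{2L}\,r\|u\|\le2Lr\|s\|.
\]
For the first term, observe that
\[
(I+\rho B)^{-1}\Delta(I+\rho B)^{-1}\preceq B(I+\rho B)^{-2}\preceq\frac1{4\rho}I=\frac L2I,
\]
so $\|(I+\rho B)^{-1}\Delta^{1/2}\|^2\le L/2$. In addition,
\[
\|\Delta^{1/2}\bar s\|^2\le u^\top(X^+-X^-)u=(\exp(\ell)-1)\,u^\top X^-u\le2\ell(1+r)\|u\|^2\le8L\ell\|s\|^2.
\]
Hence $\|(I+\rho B)^{-1}\Delta\bar s\|\le2L\sqrt\ell\,\|s\|$. Adding the three contributions in \eqref{eq:split} proves the claim.
\end{proof}

\subsection{Bounded Average Error of $H_i^k$ Constructed by BFGS}
\begin{theorem}\label{thm:acc}
For every sequence of pairs, all scalings $h^k\in[1/L,1/\mu]$, every $M\le\infty$ and every $N\ge1$,
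\begin{equation}\label{eq:acc}
\frac1N\sum_{k=0}^{N-1}E_k^2\le\frac{250\,d\log(4\kappa)}{\min\{M,N\}}+\frac{4000}N\sum_{k=0}^{N-1}\eta_k^2.
\end{equation}
Conversely, let $d\ge2$ and consider any rule in which $H^k\succ0$ is a function of $k$ and the last $\min\{k,M\}$ pairs. Then there are a matrix $\mu I\preceq A\preceq LI$ and pairs with $\eta_k\equiv0$ such that
\begin{equation}\label{eq:acclow}
\frac1N\sum_{k=0}^{N-1}E_k^2\ge\frac{(1-1/\kappa)^2}4\cdot\frac{d-1}{\min\{M,N\}+d-1}.
\end{equation}
\end{theorem}
\begin{proof}
Replacing $M$ by $\min\{M,N\}$ does not change the windows before time $N$, so we assume $M\le N$. The inverse formula in \eqref{eq:facts} gives the comparison principle
\begin{equation}\label{eq:mono}
c\ge1,\quad0\prec X\preceq cY\quad\Longrightarrow\quad\U_p(X)\preceq c\,\U_p(Y).
\end{equation}
Indeed, $Y^{-1}\preceq cX^{-1}$ implies $\U_p(Y)^{-1}\preceq c\,\U_p(X)^{-1}$, because $uu^\top/u^\top z\succeq0$.

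Split the times into blocks $J=\{j,\ldots,j'-1\}$, where $j$ is a multiple of $M$ and $j'=\min\{j+M,N\}$. Fix one block and put
\[
j_0=\max\{j-M,0\},\qquad\Sigma_0=\sum_{p=j_0}^{j-1}\eta_p^2,\qquad\Sigma_1=\sum_{p\in J}\eta_p^2.
\]
For $k\in J$, the window of $H^k$ starts at $p_k=\max\{k-M,0\}\in[j_0,j]$. For $p_k\le p\le k$, let $X_p^k$ be the normalized form of $B^{k,(p-p_k)}$. Thus $X_{p+1}^k=\U_p(X_p^k)$ for $p<k$, and $X_k^k$ corresponds to $H^k$.

First, we enclose all these windows at time $j$. Let $Y_{j_0}^\pm=I$. Obtain $Y_{p+1}^+$ from $\U_p(Y_p^+)$ by raising every eigenvalue below $1$ to $1$. Obtain $Y_{p+1}^-$ from $\U_p(Y_p^-)$ by lowering every eigenvalue above $1$ to $1$. These matrices are used only in the proof. By construction,
\[
Y_p^-\preceq I\preceq Y_p^+,\qquad Y_{p+1}^-\preceq\U_p(Y_p^-),\qquad\U_p(Y_p^+)\preceq Y_{p+1}^+.
\]
We claim that
\begin{equation}\label{eq:enclose}
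(4\kappa)^{-1}Y_p^-\preceq X_p^k\preceq4\kappa Y_p^+\qquad(k\in J,\ p_k\le p\le j).
\end{equation}
At $p=p_k$ this follows from $(4\kappa)^{-1}I\preceq X_{p_k}^k\preceq4\kappa I$. It passes from $p$ to $p+1$ by \eqref{eq:mono} with $c=4\kappa$.

Replacing an eigenvalue by $1$ does not increase $\Psi$, so Lemma \ref{lem:pot} gives $\Psi(Y_j^\pm)\le32\Sigma_0$. Since $|\log\lambda|\le\lambda-\log\lambda$ for all $\lambda>0$, we have $|\log\det Y_j^\pm|\le d+32\Sigma_0$. The matrices $X_j^\pm=(4\kappa)^{\pm1}Y_j^\pm$ therefore satisfy
\begin{equation}\label{eq:R}
|\log\det X_j^\pm|\le R\triangleq d\big(1+\log(4\kappa)\big)+32\Sigma_0,\qquad\Psi(X_j^-)\le R,
\end{equation}
where the second inequality uses $\operatorname{tr}X_j^-\le d$.

Next, we propagate the enclosure through the block by $X_{p+1}^\pm=\U_p(X_p^\pm)$. From \eqref{eq:enclose} and \eqref{eq:mono} with $c=1$, we get $X_k^-\preceq X_k^k\preceq X_k^+$ for all $k\in J$, and also $X_{j'}^-\preceq X_{j'}^+$. Let $\ell_k$ be as in Lemma \ref{lem:sandwich} for $X^\pm=X_k^\pm$. Both sequences use the same pairs, so the noisy factor $u^\top z$ in the determinant formula \eqref{eq:facts} cancels:
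\[
\ell_k=\log\frac{\det X_k^+}{\det X_k^-}-\log\frac{\det X_{k+1}^+}{\det X_{k+1}^-}.
\]
Summing and using \eqref{eq:R} gives $\sum_{k\in J}\ell_k\le2R$. Summing Lemma \ref{lem:pot} along $X_k^-$ gives $\sum_{k\in J}r_k(X_k^-)^2\le4R+128\Sigma_1$. Lemma \ref{lem:sandwich} now yields
\[
\sum_{k\in J}E_k^2\le72R+1563\Sigma_1=72d\big(1+\log(4\kappa)\big)+2304\Sigma_0+1563\Sigma_1.
\]
There are at most $2N/M$ blocks. Each $\eta_p^2$ appears in one sum $\Sigma_1$ and in at most one sum $\Sigma_0$. Since $144(1+1/\log4)<250$ and $2304+1563<4000$, we obtain \eqref{eq:acc}.

For the converse, let $A$ be diagonal with independent entries uniform on $\{\mu,L\}$, and let $y^k=As^k$. Let $s^k$ repeat the following pattern: the coordinate vectors $e_1,\ldots,e_{d-1}$, followed by $M$ copies of $e_d$. When $s^k=e_l$ with $l<d$, the window contains no copy of $e_l$, so $H^k$ is independent of $A_{ll}$. At such a time,
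\[
\mathbb E[E_k^2]\ge L^{-2}\,\mathbb E\big[(e_l^\top(H^k)^{-1}e_l-A_{ll})^2\big]\ge\frac{(L-\mu)^2}{4L^2}.
\]
These times come first in each period, so they form at least a fraction $(d-1)/(M+d-1)$ of $\{0,\ldots,N-1\}$. Hence \eqref{eq:acclow} holds in expectation, and therefore for some $A$.
\end{proof}

\begin{remark}
We add three comments on Theorem \ref{thm:acc}.
\begin{enumerate}
\item The bound holds on every sample path and at every node. The coefficient of the noise term is independent of $M$, $N$ and $d$. We have not optimized the numerical constants. Note that the error is measured relative to $L$ and the noise relative to $\mu$, and that we do not claim that $\eta_k$ is small in every run of \eqref{eq:frame}.
\item The theorem has a DFP counterpart. Replacing $(s,\hat y,\mu,L,\rho,\delta,B,H,A)$ by $(\hat y,s,1/L,1/\mu,\delta,\rho,B^{-1},H^{-1},A^{-1})$ preserves \eqref{eq:cone}, \eqref{eq:shift} and \eqref{eq:Phi}, and exchanges \eqref{eq:dfp} with \eqref{eq:bfgs}. The proof uses the raw pair only through the bound on $\|\xi\|$. Thus \eqref{eq:acc} holds for DFP with $E_k=\mu\|(H^k-A^{-1})\hat y^k\|/\|\hat y^k\|$ and $\eta_k=L\|s^k-A^{-1}\hat y^k\|/\|\hat y^k\|$.
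\item The shifts do not destroy superlinear convergence on quadratics. Take $n=1$, exact gradients, $\alpha=1$ and $\nabla^2F\equiv A$. Then $g^{k+1}=(A-(H^k)^{-1})s^k$, so $\|g^{k+1}\|\le2\kappa E_k\|g^k\|$. The arithmetic--geometric mean inequality and \eqref{eq:acc} give
\[
\|g^N\|\le\Big(\frac{1000\kappa^2d\log(4\kappa)}{\min\{M,N\}}\Big)^{N/2}\|g^0\|,
\]
which is superlinear for $M=\infty$.
\end{enumerate}
\end{remark}

\section{Comparison with Damped Limited-memory DFP and BFGS}\label{sec:compare}
Table \ref{tab} compares upper bounds. We now verify that the difference lies in the methods themselves.

We first recall the methods of \cite{partII}. Their parameters are $0<\beta\le\cB$, $\epsilon\ge0$, $\tilde L>0$ and $\rho_0\ge0$, and $\omega=4(\cB+\epsilon)(\tilde L+1/(\beta+\epsilon))$. Given a pair $(s,y)$ and a scaling $h\in[\beta,\cB]$, put $c=h+\epsilon$ and $\check y=\vartheta y+(1-\vartheta)s/c$, where $\vartheta$ is the largest number in $[0,1]$ such that
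\begin{equation}\label{eq:old}
s^\top\check y\ge\frac{\|s\|^2}{4c},\qquad\vartheta\|y\|\le\tilde L\|s\|.
\end{equation}
Their BFGS method obtains $h$ by clipping $s^\top y/\|y\|^2$ to $[\beta,\cB]$, and updates $H^{-1}\mapsto\U(H^{-1};s,\check y)$. Their DFP method clips $\|s\|^2/s^\top y+\rho_0$, uses $\hat s=s-\rho_0y$ in place of $s$ in the damping, and updates $H\mapsto\U(H;\check y,\hat s)+\rho_0I$. Each window starts from $hI$ with the scaling of its newest pair. Since the algorithms in \cite{partII} store the damped pairs, we take each pair to be damped once, with its own scaling. We skip zero steps and read a quotient with zero denominator as $+\infty$.

\subsection{Effects of Disagreement}
Disagreement among the nodes can by itself produce any sequence of pairs, even when $\kappa=1$.

\begin{lemma}\label{lem:path}
Let the network be the path $1,\ldots,n$, let $\alpha>0$, and let each $H_i^k$ be a function of $(x_i^p,g_i^p)_{p\le k}$. Let all sample costs of node $i$ equal $\frac12\|x-a_i\|^2$. For suitable $a_i$ and $x_i^0$, the first $n-1$ pairs generated by \eqref{eq:frame} at node $1$ take any prescribed values.
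\end{lemma}
\begin{proof}
Let $\phi_i^k=(x_i^k,g_i^k)$. Each $\phi_i^0$ can be chosen freely by taking $a_i=x_i^0-g_i^0$. Since $v_i^{k+1}-v_i^k=x_i^{k+1}-x_i^k$, for $i<n$ we have
\[
\phi_i^{k+1}=w_{i,i+1}\big(x_{i+1}^k,\ x_{i+1}^k+g_{i+1}^k\big)+\text{a function of }\phi_{i-1}^k,\phi_i^0,\ldots,\phi_i^k,
\]
where $\phi_{i-1}^k$ is absent for $i=1$. The first term is an invertible linear function of $\phi_{i+1}^k$. By induction on $k$, whenever $i+k\le n$, the state $\phi_i^k$ is an invertible linear function of $\phi_{i+k}^0$ plus a function of $\phi_1^0,\ldots,\phi_{i+k-1}^0$. Choosing $\phi_1^0,\ldots,\phi_n^0$ in turn therefore gives $\phi_1^0,\ldots,\phi_1^{n-1}$ any desired values.
\end{proof}

\subsection{Effects of Memory Size}
Let $\tau_0=4(\beta+\epsilon)\tilde L$. Let $\tau_*$ be the supremum, over all pairs, of the tangent of the angle between $s$ and $\check y$ in the BFGS method of \cite{partII}, and put $q=1+\tau_*^2$.

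\begin{proposition}\label{prop:old}
Let $d\ge2$ and $M<\infty$. Then $\tau_0\le\tau_*\le\max\{\tau_0,2+4\epsilon\tilde L\}$ and $\tau_*<\omega$. With suprema taken over all networks, problems and runs of \eqref{eq:frame}, the methods of \cite{partII} satisfy
\begin{align*}
\text{(BFGS)}&\qquad\beta q^M\le\sup\lambda_{\max}(H_i^k)\le\cB q^M+4(\cB+\epsilon)\frac{q^M-1}{q-1},\\
\text{(DFP)}&\qquad\sup\lambda_{\max}(H_i^k)\ge\beta+M\Big(\rho_0+\frac{4(\beta+\epsilon)\tau_0^2}{1+\tau_0^2}\Big).
\end{align*}
The lower bounds hold for every step size, already with $\kappa=1$ and exact gradients.
\end{proposition}
\begin{proof}
Take $\|s\|=1$. If $y=0$ the tangent is zero. Otherwise let $\varphi$ be the angle between $s$ and $y$. By \eqref{eq:old}, the tangent is at most $4(h+\epsilon)\vartheta\|y\|\sin\varphi\le4(h+\epsilon)\tilde L$. This gives $\tau_*\le4(\cB+\epsilon)\tilde L<\omega$, and the tangent is at most $\tau_0$ if $h=\beta$. If $h>\beta$, then $h\|y\|\le\cos\varphi$, so it is at most $4\cos\varphi\sin\varphi+4\epsilon\tilde L\le2+4\epsilon\tilde L$. On the other hand,
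\begin{equation}\label{eq:bad}
\|s\|=1,\quad y\perp s,\quad\|y\|=\tfrac43\tilde L\quad\Longrightarrow\quad\check y=\tfrac34y+\frac s{4c},
\end{equation}
which has tangent $4c\tilde L$. For BFGS this pair has $h=\beta$, so $\tau_*\ge\tau_0$.

Consider any $u,z$ with $u^\top z>0$ and tangent $\tau>0$. There are orthonormal $e,e'$ such that $u$ is a positive multiple of $e$ and $z$ is a positive multiple of $e+\tau e'$. The matrix $V$ in \eqref{eq:facts} equals $e'(e'-\tau e)^\top$ on the plane spanned by $e,e'$, and is the identity on its orthogonal complement. Hence $\|V\|^2=1+\tau^2$. Each BFGS step therefore satisfies $\lambda_{\max}(H_+)\le q\lambda_{\max}(H)+4(\cB+\epsilon)$, which gives the upper bound.

For the lower bounds, we use $M$ orthogonal images of a single pair. They all have the same scaling $h\ge\beta$, and the damping commutes with orthogonal maps. At each step, choose the image for which $e'$ is a leading eigenvector of the current inner matrix $H$.

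For BFGS, $V(e'-\tau e)=(1+\tau^2)e'$. The Rayleigh quotient at $e'-\tau e$ then gives $\lambda_{\max}(H_+)\ge(1+\tau^2)\lambda_{\max}(H)$, and we let $\tau$ approach $\tau_*$.

For DFP, choose $(\hat s,y)$ as in \eqref{eq:bad} and set $s=\hat s+\rho_0y$. Here $u=\check y$, $z=\hat s$, $u^\top z=1/(4c)$ and $\tau=4c\tilde L\ge\tau_0$. Since $(e')^\top Hu=0$,
\[
(e')^\top H_+e'=\lambda_{\max}(H)+\frac{(z^\top e')^2}{u^\top z}+\rho_0=\lambda_{\max}(H)+\frac{4c\tau^2}{1+\tau^2}+\rho_0.
\]
In both cases we iterate $M$ times and realize the pairs by Lemma \ref{lem:path} with $n=M+1$.
\end{proof}

\begin{remark}
Two consequences complete the comparison.
\begin{enumerate}
\item For the unchanged BFGS method, the base $(1+\omega)^2$ in \cite[Theorem 2]{partII} can be replaced by $q$ and by nothing smaller. With the covtype parameters of \cite{partII}, namely $\beta=0.002$, $\epsilon=0.001$, $\tilde L=50$ and $\cB=10^4$, we have $(1+\omega)^2>10^{14}$, whereas $1.36\le q\le5.84$.
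\item The independence of $M$ comes from the shifts and does not require our damping rule. With $\nu=1/(4(\cB+\epsilon))$, the damped pairs of \cite{partII} satisfy $s^\top\check y\ge\nu\|s\|^2$ and $\|\check y\|\le\omega\nu\|s\|$. For $\delta=\nu/2$ and $\rho=1/(2\nu\omega^2)$, it follows that $(s-\rho\check y)^\top(\check y-\delta s)\ge\rho\delta\nu\|s\|^2$. The proof of Theorem \ref{thm:main} then applies to these same pairs, with any initial scaling in $(\rho,1/\delta)$, and gives $M_2/M_1=4\omega^2$ for every $M$.
\end{enumerate}
\end{remark}

\section{Conclusions}
Shifting both variations turns DFP and BFGS into secant updates that preserve a prescribed spectral interval. This replaces the linear and exponential dependence on the memory in \cite{partII} by optimal constants, without additional sampling or communication. The average curvature error of the moving-window matrices obeys a bound that decreases with the memory, down to a level set by the noise. Our results are theoretical: the operation counts assume exact arithmetic, and we report no numerical experiments. Corollary \ref{cor} inherits the worst-case analysis of \cite{partI} and does not show a speedup over first-order methods. Whether Theorem \ref{thm:acc} can yield such a speedup over a network remains open.

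\end{document}
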